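# Small Balls Do Not Determine Distributions in Banach Spaces: A Limit of Local Distance-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for learning from curves and other infinite-dimensional data use only short distances to reference points. Radial basis function networks with compactly supported units are an example. Such networks approximate every target under every input distribution exactly when measures are determined by their values on small balls. This holds in finite dimensions and in Hilbert space, and whether it holds in every separable Banach space is known as the small ball problem. In this paper, we answer it in the negative. We construct a norm on Hilbert space, arbitrarily close to the usual one, and two mutually singular distributions that give the same probability to every ball of radius at most one. This yields a noiseless classification problem on which no network of local radial units improves on the zero predictor, for any convex margin loss.

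## 1. Introduction

Distances to reference points are among the few features available for any kind of data. They underlie radial basis function (RBF) networks (Park & Sandberg, 1991), two-sample tests based on ball probabilities (Pan et al., 2018) and inference with distance profiles (Dubey et al., 2024). These methods rely on a distribution being determined by the probabilities it gives to balls (see e.g. Tan et al., 2026). Local methods need more. If the units are compactly supported and have bounded width, then *small* balls must suffice.

In finite-dimensional normed spaces they do, by Besicovitch's differentiation theorem. In general metric spaces, Davies (1971) showed that even all balls together need not determine a measure. For Banach spaces, positive results of Hoffmann-Jørgensen (1975) were completed by Preiss & Tišer (1991), who proved that two finite Borel measures on a separable Banach space are equal if they agree on all balls. However, their argument uses arbitrarily large balls. Christensen (1978) proved that small balls suffice in Hilbert space. The question for general separable Banach spaces is the small ball problem (see Christensen, 1980), and to our knowledge it has remained open.

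A related literature concerns the differentiation theorem itself. It can fail for Gaussian measures on Hilbert space, even uniformly in the center of the ball (Preiss et al., 2021), and this obstructs nearest neighbor regression (see Györfi et al., 2026). Such examples defeat one way of using small balls, namely taking limits of averages. By Christensen's theorem, the small balls in those examples still carry all the information about the distribution.

Our goal is to show that the information itself can be absent. For every $\varepsilon>0$, we construct a norm within a factor $1+\varepsilon$ of the Hilbert norm, and a signed measure of total mass $1$ and total variation at most $1+\varepsilon$, such that every ball of radius at most $1$ has measure zero (Theorem 2). We introduce the formalism in §2, give the construction in §3, derive consequences for learning in §4, and summarize in §5.

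## 2. Formalism

In this section, we connect small balls to approximation, and then define the finite-dimensional objects from which the counterexample is built.

### 2.1. Notation

Let $\mathcal H$ be the real Hilbert space of square-summable sequences, with norm $|\cdot|$. We identify $\mathbb R^N$ with the span of its first $N$ coordinates. Measures are finite signed Borel measures, and $\|\mu\|_{\rm TV}$ is the total mass of $|\mu|$.

For a smooth function $F$, let $\|F\|_{C^k}$ be the supremum of the norms of $F,DF,\dots,D^kF$ as multilinear forms. A family of functions, possibly on spaces of different dimensions, is **bounded** if each $C^k$ norm is bounded over the family. A sequence is **negligible** if each $C^k$ norm tends to zero.

The product and chain rules have dimension-free constants in these norms. Repeated differentiation also shows that, for a bounded family $\Phi(w,q)$ with $q\in\mathbb R$ and $|\partial_q\Phi|\le 1/2$, the solutions $q(w)$ of $q=\Phi(w,q)$ form a bounded family.

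### 2.2. Ball probabilities and local networks

**Definition 1.** A **local unit** on a normed space is a function $x\mapsto\phi(\|x-c\|)$, where $\phi$ is bounded, Borel, and zero on $(1,\infty)$. A **local network** is a finite sum of local units, each with its own $c$ and $\phi$.

We begin with a standard duality.

**Theorem 1.** *Let $1\le q<\infty$. On a separable Banach space, local networks are dense in $L^q(P)$ for every probability measure $P$ if and only if zero is the only measure that vanishes on all closed balls of radius at most $1$.*

**Proof.** A measure vanishes on these balls exactly when its image under each map $x\mapsto\|x-c\|$ vanishes on $[0,1]$, that is, when it annihilates all local networks. If density fails, the Hahn–Banach theorem gives a nonzero annihilating measure $fP$. Conversely, if $\mu\neq0$ annihilates local networks, put $P=|\mu|/\|\mu\|_{\rm TV}$. The bounded function $d\mu/dP$ then defines a nonzero functional on $L^q(P)$ that annihilates them. ∎

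**Remark 1.** Compact support matters. Suppose a measure annihilates all Gaussian units $\exp(-\|x-c\|^2/r^2)$ with $r\le1$. By uniqueness of Laplace transforms it vanishes on all balls, so it is zero by the theorem of Preiss and Tišer. Gaussian units of bounded width therefore span a dense subspace for every norm.

### 2.3. Lifted measures

We describe a unit ball by its deviation from the Euclidean one.

**Definition 2.** A **shape** is a smooth even function $p:\mathbb R^N\to\mathbb R$ with $\|p\|_{C^2}\le1/4$. We write
$$\psi_p(x)=1-|x|^2+p(x).$$
When coordinates are added, $p$ is extended so that it does not depend on them.

The function $\psi_p$ is concave, even and at most $5/4$. The set $\{\psi_p\ge0\}$ is the unit ball of a norm.

Moving a point by $\sqrt h$ in an unused orthogonal direction lowers $\psi_p$ by $h$. It is convenient to record such a move without yet choosing its direction.

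**Definition 3.** A **lifted measure** is a compactly supported measure on $\mathbb R^N\times[0,\infty)$. The second coordinate of a point $(y,h)$ is its **height**. A **generator** is a lifted measure that is invariant under $(y,h)\mapsto(-y,h)$ and supported in the cone $\{h\ge10|y|\}$.

We write $[y,h]$ for a unit point mass, and $[\pm y,h]$ for the average of $[y,h]$ and $[-y,h]$. Linear combinations and convolutions of generators are generators. A lifted measure acts on functions at scale $\lambda>0$ by
$$(\kappa_\lambda f)(x,s)=\int f(x+\lambda y,\;s+\lambda^2h)\,d\kappa(y,h).$$
These operators all commute, and $(\kappa*\kappa')_\lambda=\kappa_\lambda\kappa'_\lambda$. A ball with center $c$ and radius $r$ corresponds to $\lambda=1/r$ and $x=-c/r$.

**Definition 4.** A **profile** is a smooth function $\sigma(t,\lambda)$ on $\mathbb R\times(0,\infty)$ that is zero for $t\le0$. The **residual** of $\kappa$ for the shape $p$ is
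$$R[p,\kappa,\sigma](x,s,\lambda)=\int\sigma\big(\psi_p(x+\lambda y)-s-\lambda^2h,\;\lambda\big)\,d\kappa(y,h),\qquad s\ge0 .$$

Residuals are smoothed ball masses. For every lifted measure $\nu$ and every fixed $\lambda$,
$$\sup_{x,\,s\ge0}\big|R[p,\nu*\kappa,\sigma]\big|\le\|\nu\|_{\rm TV}\sup_{x,\,s\ge0}\big|R[p,\kappa,\sigma]\big|. \tag{1}$$

**Definition 5.** Let $1/2\le\lambda_0<1$, and let $\mathcal T$ be a finite set of types. A sequence of shapes $p_j$ and generators $(\kappa_{j,\alpha})_{\alpha\in\mathcal T}$ over spaces $\mathbb R^{N_j}$ is **$\lambda_0$-admissible** if:

1. the shapes form a bounded family;
2. the total variations and heights of the generators are uniformly bounded;
3. for each type $\alpha$, profile $\sigma$ and compact interval $J\subset(\lambda_0,\infty)$, the sequence $R[p_j,\kappa_{j,\alpha},\sigma]$ is negligible on $\mathbb R^{N_j}\times[0,\infty)\times J$.

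Admissible sequences arise because any center is almost orthogonal to most members of a large orthogonal family.

**Lemma 1.** *For each $M$, let $p_M$ be a shape on a space containing mutually orthogonal subspaces $E_1,\dots,E_M$, and let $\kappa^1,\dots,\kappa^M$ be generators. Suppose that conditions 1 and 2 hold uniformly in $i$ and $M$, and that*
$$\int\mathbf 1\big[\psi_{p_M}(x+\lambda y)\ge s+\lambda^2h\big]\,d\kappa^i(y,h)=0\qquad\text{for } x\perp E_i,\ s\ge0,\ \lambda>\lambda_0. \tag{2}$$
*Then $\big(p_M,\ M^{-1}\sum_i\kappa^i\big)_M$ is $\lambda_0$-admissible.*

**Proof.** Fix $\sigma$ and $J$, and put $\Delta_i=R[p_M,\kappa^i,\sigma]$. Since
$$\sigma(t,\lambda)=\int_0^\infty\partial_1\sigma(v,\lambda)\,\mathbf 1[t\ge v]\,dv,$$
condition (2) gives $\Delta_i=0$ when $x\perp E_i$. For $\lambda\in J$, the $\Delta_i$ form a bounded family and are zero for $|x|\ge C$, with $C$ independent of $i$ and $M$.

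Write $w=(x,s,\lambda)$, and let $P_i$ be the orthogonal projection onto $E_i\times\{0\}\times\{0\}$. Differentiating $\Delta_i(w-P_iw)=0$ in unit directions $v_1,\dots,v_k$ gives
$$D^k\Delta_i(w-P_iw)[v_1-P_iv_1,\dots,v_k-P_iv_k]=0 .$$
Therefore
$$\big|D^k\Delta_i(w)[v_1,\dots,v_k]\big|\le\|\Delta_i\|_{C^{k+1}}\Big(|P_iw|+\sum_l|P_iv_l|\Big).$$
By Cauchy–Schwarz, for $|x|\le C$ the last factor has average at most $(C+k)M^{-1/2}$ over $i$. ∎

## 3. Our construction

We alternate two operations. The first replaces heights by actual displacements, which leaves a small residual. The second adds a measure of small mass in new coordinates, and bends the unit ball so that this measure cancels the residual.

Three earlier ideas are involved. Davies (1971) cancels ball masses by passing the error to ever smaller scales. Preiss et al. (2021) use concentration in successive high-dimensional blocks of coordinates. Boman (1993) adjusts the weight of a Radon transform so that it annihilates a chosen function.

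The difficulty in a normed space is that all balls are translates and dilates of one set. Bending that set to repair one ball disturbs the balls whose centers use the new coordinates. We first solve this coupled problem in linear form.

### 3.1. Moving the residual into a thin shell

We fix two auxiliary functions for the rest of the paper.

- Let $\Gamma$ be smooth, nondecreasing and $1$-Lipschitz, equal to the identity on $[-1,\infty)$ and constant on $(-\infty,-2]$.
- Let $\omega:\mathbb R\to[0,1]$ be smooth and $1$-periodic, such that $\Omega(t)=\operatorname{Leb}\{\theta\in[0,1]:\omega(\theta)\le t\}$ satisfies $\Omega(t)=t$ on $[1/4,3/4]$. To obtain it, compose $2\operatorname{dist}(\theta,\mathbb Z)$ with a smooth nondecreasing self-map of $[0,1]$ that is the identity on $[1/5,4/5]$ and constant near each endpoint.

Take a $\lambda_0$-admissible sequence, a number $\delta\in(0,1)$, and a smooth function $\chi$ with compact support in $(\lambda_0,\infty)$. We suppress the index $j$. Define the **depth** $d$ and a blurred indicator $f_0$ of the ball by
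$$\bar\psi=\Gamma\circ\psi_p,\qquad d(x,u)=\bar\psi(x)-u,\qquad f_0=\Omega(d/\delta),\qquad u\in\mathbb R .$$
The functions $\bar\psi$ are constant for $|x|\ge2$. They form a bounded family and are $5$-Lipschitz.

Let $\eta$ be a smooth probability density supported in $[4\delta,8\delta]$, regarded as a lifted measure with $y=0$. Put $\tilde\kappa_\alpha=\kappa_\alpha*\eta$. On its support $h\ge10|y|+4\delta$, so for $\lambda\ge1/2$,
$$\lambda^2h\ge\delta,\qquad d(x+\lambda y,\,u+\lambda^2h)\le d(x,u)-\delta . \tag{3}$$

A **mark** $a$ consists of a type $\alpha_a\in\mathcal T$ and two variables $\lambda_a>0$ and $b_a\ge0$. For a finite set $I$ of marks, write
$$b_I=\sum_{a\in I}b_a,\qquad d_I=d(x,u+b_I),\qquad A_a=\chi(\lambda_a)\,(\tilde\kappa_{\alpha_a})_{\lambda_a}.$$
The operators $A_a$ act on the variables $(x,u)$.

**Lemma 2.** *Put $G_\emptyset=f_0$. For nonempty $I$, there are smooth functions $G_I\big(x,u;(\lambda_a,b_a)_{a\in I}\big)$, even in $x$ and determined by the types of the marks, with the following properties.*

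*(a) For nonempty $I$, the sequence $G_I$ is negligible as $j\to\infty$ on each region where the $b_a$ are bounded.*

*(b) For nonempty $I$, the function $G_I$ is supported where $\delta/3\le d_I\le2\delta/3$, every $b_a\ge\delta/6$, and every $\lambda_a\in\operatorname{supp}\chi$.*

*(c) For every $I$, including $\emptyset$, and every $a\notin I$,*
$$\int_0^\infty G_{I\cup\{a\}}\,db_a=-A_aG_I\qquad\text{whenever }u+b_I\ge0. \tag{4}$$

**Proof.** Let $\varphi$ be a smooth probability density supported in $[\delta/6,\delta/3]$. Let $\gamma$ be smooth, equal to $0$ on $(-\infty,\delta/3]$ and to $1$ on $[2\delta/3,\infty)$. Put $B_a=-\varphi(b_a)A_a$ and $B_I=\prod_{a\in I}B_a$, and let $\partial_I=\prod_{a\in I}\partial/\partial b_a$. Define, by recursion on $|I|\ge1$,
$$
\begin{aligned}
Y_I&=\gamma(u+|I|\delta)\,B_If_0+\sum_{\emptyset\ne K\subsetneq I}B_{I\setminus K}Z_K,\\
U_I&=\int_{\prod_{a\in I}[0,b_a]}Y_I\;db',\\
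Z_I&=-\partial_I\big(\gamma(d_I)\,U_I\big),\\
G_I&=Y_I+Z_I .
\end{aligned}
$$
In the second line, the $b$-variables of $Y_I$ are integrated with all its other variables fixed. Evenness follows from that of $\bar\psi$ and the symmetry of the generators.

*Property (a).* The function
$$\sigma(t,\lambda)=\chi(\lambda)\int\Omega\Big(\frac{t+\delta-\lambda^2h}{\delta}\Big)\eta(h)\,dh$$
is smooth, as one sees by changing variables so that $t$ and $\lambda$ appear in $\eta$. It is zero for $t\le0$, because $\lambda^2h>\delta$ on the relevant supports. So it is a profile. It follows that $A_af_0$ is smooth, and that
$$A_af_0(x,u)=R[p,\kappa_{\alpha_a},\sigma](x,u+\delta,\lambda_a)\qquad\text{for }u\ge-\delta .$$
Here we could replace $\bar\psi$ by $\psi_p$, since both integrands are zero where these differ. Thus $A_af_0$ is negligible on $\{u\ge-\delta\}$.

The first term of $Y_I$ is supported in $\{u\ge-|I|\delta\}$. By (3), the other $|I|-1$ operators in this term evaluate $A_af_0$ only at points with $u\ge-\delta$. The operators $A_a$ preserve negligibility, including derivatives in $\lambda_a$, because the generators have bounded supports and total variations. Hence this term is negligible. The remaining operations are differentiation, integration over bounded intervals, and multiplication by bounded families. So (a) follows by induction.

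*Property (b).* Suppose a function is supported in $\{d_K\ge0\}$. By (3), its image under $B_a$ is supported in $\{d_{K\cup\{a\}}\ge\delta-\delta/3\}$. Now $f_0$ is supported in $\{d\ge0\}$, and each $Z_K$ in $\{d_K\ge\delta/3\}$. Therefore $Y_I$ and $Z_I$ are both zero where $d_I<\delta/3$. Where $d_I>2\delta/3$, we have $Z_I=-\partial_IU_I=-Y_I$. The restrictions on $b_a$ and $\lambda_a$ pass by induction from $\varphi$ and $\chi$ to $Y_I$, $U_I$ and $Z_I$.

*Property (c).* Let $a\in K$. With the other variables fixed, $\gamma(d_K)U_K$ has compact support in $b_a\in(0,\infty)$. Hence $\int Z_K\,db_a=0$. In the integral of $G_{I\cup\{a\}}$, all terms containing $Z_K$ with $a\in K$ therefore disappear, and we obtain
$$\int G_{I\cup\{a\}}\,db_a=-\gamma\big(u+(|I|+1)\delta\big)A_aB_If_0-A_a\sum_{\emptyset\ne K\subseteq I}B_{I\setminus K}Z_K .$$
This differs from $-A_aG_I$ only in the cutoffs multiplying the term with $f_0$. That term is zero unless $b_I\le|I|\delta/3$. In that case, $u+b_I\ge0$ gives $u+|I|\delta\ge0$, so the displayed cutoff equals $1$. For nonempty $I$, the cutoff inside $A_aG_I$ also equals $1$, because $A_a$ increases $u$ by at least $\delta$. ∎

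### 3.2. Correcting the shape

We now turn the linear solution into a convex body. One sufficiently accurate member of an admissible sequence will give rise to a whole new admissible sequence, all of whose members stay close to it.

**Lemma 3.** *Let $(p_j,(\kappa_{j,\alpha}))_j$ be $\lambda_0$-admissible, with $\|p_j\|_{C^2}\le1/8$. Let $\lambda_0<\lambda_1<1$, $0<\varepsilon\le1/8$ and $\tau>0$. For every sufficiently large $j$, there is a $\lambda_1$-admissible sequence $(p'_M,(\kappa'_{M,\alpha}))_M$ such that, for all $M$,*
$$\|p'_M-p_j\|_{C^2}\le\varepsilon,\qquad \kappa'_{M,\alpha}=\kappa_{j,\alpha}*\pi_M+e_{M,\alpha}.$$
*Here $\pi_M$ is a probability generator with heights at most $\varepsilon$, and $e_{M,\alpha}$ has total mass zero and total variation at most $2\tau$.*

**Proof.** Add blocks of coordinates $E_1,\dots,E_M$. Block $i$ consists of mutually orthogonal planes: one plane $(i,\alpha)$ for each type, and one further plane $(i,0)$. Write $z$ for the vector of new coordinates, and $v_a(\theta)=(\cos\theta,\sin\theta)$ for a unit vector in plane $a$.

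*Step 1: constants.* Put $\ell_0=\varepsilon/20$. Choose a smooth even function $\vartheta$ on $\mathbb R^2$, bounded together with each of its derivatives and zero on the disc of radius $\ell_0/4$, such that
$$\vartheta\big(\pm r(\cos\theta,\sin\theta)\big)=\theta\qquad\text{for } r\ge\ell_0/2,\ \theta\in[0,1].$$
Let $\Theta(z)=\sum_i\vartheta(z_{i,0})$. Let $\xi(z)\in[0,1]$ be a fixed smooth function of $|z|^2$, equal to $1$ for $|z|\le2$ and to $0$ for $|z|\ge5/2$.

Near a point with $|z|<3$, at most $144/\ell_0^2$ terms of $\Theta$ are nonzero. The functions $\omega\circ\Theta$ therefore form a bounded family on $\{|z|<3\}$ as $M$ varies. Choose $0<\delta\le\varepsilon/16$ such that
$$\delta\,\|\xi\cdot(\omega\circ\Theta)\|_{C^2}\le\varepsilon/2\qquad\text{for all }M. \tag{5}$$
Put
$$\lambda_*=\delta^{-1/2},\qquad\theta_0=\delta^2/120,\qquad\ell_1=\theta_0/3 .$$
Apply Lemma 2 with this $\delta$, and with $\chi$ supported in $(\lambda_0,2\lambda_*)$ and equal to $1$ on $[\lambda_1,\lambda_*]$. None of these choices depends on $j$ or $M$.

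*Step 2: reading marks from coordinates.* Consider a plane $a=(i,\alpha)$ with $\alpha\in\mathcal T$. If $z_a=\pm\lambda\ell_1v_a(\theta)$ with $\lambda>0$ and $0<\theta<\pi/2$, regard this plane as a mark of type $\alpha$, with
$$\lambda_a=\lambda,\qquad b_a=5\lambda^2\theta,\qquad w_a=5\lambda^2\zeta(\theta)/\tau .$$
Here $\zeta$ is a fixed smooth cutoff, equal to $1$ for $\theta\le1$ and to $0$ for $\theta\ge3/2$. Put $w_I=\prod_{a\in I}w_a$, and define
$$g(x,u,z)=\sum_{I\ne\emptyset}w_I\,G_I\big(x,u-b_I;(\lambda_a,b_a)_{a\in I}\big),\qquad f=f_0+g,$$
where $I$ runs over sets of planes that are marks.

By Lemma 2(b), a term is nonzero only if each of its planes has $\lambda\in\operatorname{supp}\chi$ and $\theta\in[\theta_0,3/2]$. Each term therefore extends smoothly by zero. The function $g$ is even in $(x,z)$ and supported in $\{\delta/3\le d(x,u)\le2\delta/3\}$.

Near a point with $|z|<3$, only planes with $|z_a|\ge\ell_1/2$ contribute. There are at most $L=36/\ell_1^2$ of these, so at most $2^L$ terms are nonzero, and each has $|I|\le L$. By Lemma 2(a), **$g$ is negligible on $\{|z|<3\}$ as $j\to\infty$, uniformly in $M$.**

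*Step 3: the new shape.* For large $j$, we have $|g|\le1/12$ and $\delta|\partial_ug|\le1/2$ on $\{|z|<3\}$. On this set, define $q(x,z)$ by
$$q=\delta\,g\big(x,\bar\psi(x)+q,z\big)-\delta\,\omega(\Theta(z)),$$
and put $p'_M=p+\xi q$.

The functions $q$ are even, satisfy $|q|\le2\delta$, and form a bounded family. Consequently, the first term on the right is negligible, uniformly in $M$. By (5), every sufficiently large $j$ satisfies $\|p'_M-p\|_{C^2}\le\varepsilon$ for all $M$. Fix such a $j$. The $p'_M$ then form a bounded family of shapes.

Let $F(x,z,s)=\mathbf 1[\psi_{p'_M}(x,z)\ge s]$. We claim that, for $s\ge0$ and $u=|z|^2+s$,
$$F(x,z,s)=\mathbf 1\big[d(x,u)/\delta+g(x,u,z)\ge\omega(\Theta(z))\big]. \tag{6}$$
If $|z|\le2$ and $\psi_p(x)\ge-1$, both conditions say that $u\le\bar\psi(x)+q$, since $d+\delta g$ is strictly decreasing in $u$. Otherwise $d\le-1$, $\psi_p(x)-u\le-1$ and $g=0$, so both conditions fail.

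*Step 4: the new generators.* Define
$$
\begin{aligned}
\rho^i&=\int_0^1[\pm\ell_0v_{i,0}(\theta),\,10\ell_0]\,d\theta,\\
D^i_\alpha&=\int_{\theta_0}^1\Big([\pm\ell_1v_{i,\alpha}(\theta),\,5\theta-\ell_1^2]-[0,\,5\theta]\Big)\,d\theta,\\
\kappa^i_\alpha&=(\tilde\kappa_\alpha+\tau D^i_\alpha)*\rho^i,\qquad
\kappa'_{M,\alpha}=\frac1M\sum_i\kappa^i_\alpha .
\end{aligned}
$$
These are generators, since $5\theta_0-\ell_1^2\ge10\ell_1$. Their heights and total variations are bounded independently of $i$ and $M$.

The stated decomposition holds with $\pi_M=\eta*M^{-1}\sum_i\rho^i$ and $e_{M,\alpha}=\tau M^{-1}\sum_iD^i_\alpha*\rho^i$. The heights of $\pi_M$ are at most $8\delta+10\ell_0\le\varepsilon$.

*Step 5: exact cancellation.* By Lemma 1, it remains to prove that $(\kappa^i_\alpha)_\lambda F(x,z,s)=0$ when $z\perp E_i$, $s\ge0$ and $\lambda>\lambda_1$.

First apply $\rho^i_\lambda$ at any point with $z_{i,0}=0$ and $s\ge0$. In (6), this adds a uniform variable on $[0,1]$ to $\Theta$, and adds $\lambda^2(\ell_0^2+10\ell_0)$ to $u$. The function $g$ has no other dependence on $z_{i,0}$. Hence
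$$\rho^i_\lambda F(x,z,s)=\Omega(d/\delta+g)=f(x,u,z),\qquad u=|z|^2+s+\lambda^2(\ell_0^2+10\ell_0).$$
For the second equality, note that $g\neq0$ forces $d/\delta\in[1/3,2/3]$ and $|z|^2\le u\le5/4$. Then $|g|\le1/12$, so $d/\delta$ and $d/\delta+g$ both lie where $\Omega$ is the identity.

Neither $\tilde\kappa_\alpha$ nor $D^i_\alpha$ moves the plane $(i,0)$, so we can apply them to this formula. Let $z\perp E_i$ and $a=(i,\alpha)$. Both parts of $D^i_\alpha$ increase $u$ by $5\lambda^2\theta$. The positive part also creates the mark $a$, with
$$\lambda_a=\lambda,\qquad b_a=5\lambda^2\theta,\qquad w_a=5\lambda^2/\tau .$$
All terms of $f$ without this mark cancel. Summing over sets $I$ of marks of $z$, including $\emptyset$, we get
$$\tau\,(D^i_\alpha*\rho^i)_\lambda F=\sum_Iw_I\int_{\theta_0}^1G_{I\cup\{a\}}(x,u-b_I;\,\cdot\,)\,5\lambda^2\,d\theta .$$

By Lemma 2(b), the integrand is zero unless $\lambda\le2\lambda_*$ and $\delta/6\le b_a\le5/4$. For such $\lambda$, the range $[5\lambda^2\theta_0,5\lambda^2]$ of $b_a$ contains that interval. Each integral is thus the full integral in (4), which applies because $(u-b_I)+b_I\ge0$. Therefore
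$$\tau\,(D^i_\alpha*\rho^i)_\lambda F=-\sum_Iw_I\,(A_aG_I)(x,u-b_I)=-\chi(\lambda)\,(\tilde\kappa_\alpha)_\lambda f(x,u,z).$$
Adding the contribution of $\tilde\kappa_\alpha*\rho^i$ gives
$$(\kappa^i_\alpha)_\lambda F=(1-\chi(\lambda))\,(\tilde\kappa_\alpha)_\lambda f(x,u,z).$$
For $\lambda_1<\lambda\le\lambda_*$, the first factor is zero. For $\lambda>\lambda_*$, the operator $(\tilde\kappa_\alpha)_\lambda$ increases $u$ by more than $4$. The depth is then negative, so the second factor is zero. ∎

### 3.3. Passing to the limit

We can now prove our main result.

**Theorem 2.** *For every $0<\varepsilon\le1/8$, there are a norm $\|\cdot\|_*$ on $\mathcal H$ and a measure $\mu$ on $\mathcal H$ such that*
$$\sqrt{1-\varepsilon}\,\|x\|_*\le|x|\le\sqrt{1+\varepsilon}\,\|x\|_*,\qquad \mu(\mathcal H)=1,\qquad\|\mu\|_{\rm TV}\le1+\varepsilon,$$
*and $\mu(B)=0$ for every open or closed $\|\cdot\|_*$-ball $B$ of radius at most $1$.*

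**Proof.** Let $\varepsilon_n=\varepsilon4^{-n}$, and choose levels $1/2=\lambda^{(1)}<\lambda^{(2)}<\dots<3/4$. Fix smooth functions $\sigma_k:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/k,\infty)$. We regard them as profiles.

*The induction.* At stage $n$, we have:

- a $\lambda^{(n)}$-admissible sequence $(p_j,(\kappa_{j,\alpha}))_j$ with $\|p_j\|_{C^2}\le\sum_{k<n}\varepsilon_k$;
- lifted measures $m_j=\sum_\alpha\nu_{j,\alpha}*\kappa_{j,\alpha}$, whose coefficients are lifted measures with $V=\sup_j\sum_\alpha\|\nu_{j,\alpha}\|_{\rm TV}<\infty$.

Stage $1$ is the constant sequence with $p=0$, one generator $[0,5]$, and coefficient $[0,0]$. Its residuals are zero for $\lambda>1/2$.

At stage $n$, choose $j$ so large that Lemma 3 applies with new level $\lambda^{(n+1)}$, tolerance $\varepsilon_n$, and $\tau=\varepsilon_n/(2V)$. Write $p^{(n)}=p_j$ and $m^{(n)}=m_j$. By (1), we can also require
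$$\big|R[p^{(n)},m^{(n)},\sigma_k](x,0,\lambda)\big|\le1/n\qquad\text{for all }x,\quad k\le n,\quad 7/8\le\lambda\le n. \tag{7}$$
Lemma 3 supplies shapes $p'_M$ and measures
$$m'_M=\sum_\alpha\nu_{j,\alpha}*\kappa'_{M,\alpha}=m^{(n)}*\pi_M+e_M ,$$
where $e_M$ has total mass zero and $\|e_M\|_{\rm TV}\le\varepsilon_n$.

We next lower the heights of $m'_M$. Add $M$ further coordinates, with unit vectors $\mathbf e_1,\dots,\mathbf e_M$. Put $\ell=\varepsilon_n/11$, and append the generator
$$\kappa^{\rm new}_M=\frac1M\sum_i\Big([\pm\ell\mathbf e_i,\,\varepsilon_n-\ell^2]-[0,\,\varepsilon_n]\Big).$$
Since $p'_M$ does not depend on these coordinates, the $i$th summand satisfies (2) for $x\perp\mathbf e_i$. By Lemma 1, the enlarged sequence is still admissible. The other residuals remain negligible, because they have uniformly bounded supports and the added coordinates enter them only by increasing $s$ by their squared norm.

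Let $S_M$ be the Markov kernel that repeats the step
$$(y,h)\mapsto(y\pm\ell\mathbf e_i,\;h-\ell^2),$$
with independent uniform indices and signs, until $h<\varepsilon_n$. From height $h$, it takes a deterministic number of steps, at most $h/\ell^2$. The mean squared displacement of $y$ is therefore at most $h$.

One step changes $[y,h]$ by $[y,h-\varepsilon_n]*\kappa^{\rm new}_M$. Summing over the steps gives
$$m'_MS_M=m'_M+\nu^{\rm new}_M*\kappa^{\rm new}_M$$
for a lifted measure $\nu^{\rm new}_M$. Its total variation is bounded in $M$, because the heights and total variations of the $m'_M$ are bounded. The shapes $p'_M$, the enlarged list of generators and the measures $m'_MS_M$ constitute stage $n+1$.

*The norm.* Since $\|p^{(n+1)}-p^{(n)}\|_{C^2}\le\varepsilon_n$, the shapes converge uniformly on $\mathcal H$ to a function $p$ with $|p|\le\varepsilon$. The function $\psi=1-|\cdot|^2+p$ is continuous, even and concave. Thus $\{\psi\ge0\}$ is the unit ball of a norm $\|\cdot\|_*$ satisfying the stated inequalities. As $\psi(0)>0$, its open unit ball is $\{\psi>0\}$.

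*The measure.* The selected measures satisfy
$$m^{(n+1)}=\big(m^{(n)}*\pi^{(n)}+e^{(n)}\big)S^{(n)},\qquad m^{(1)}=[0,5],$$
where the superscripts refer to the value of $M$ selected at stage $n+1$.

Consider the Markov chain whose $n$th transition adds a sample from $\pi^{(n)}$ and then applies $S^{(n)}$. After this transition, the height is below $\varepsilon_n$. From a height below $\varepsilon_{n-1}$, the transition moves $y$ by at most $\varepsilon_n+(\varepsilon_{n-1}+\varepsilon_n)^{1/2}$ in expectation. These bounds are summable. From any starting point and time, the chain therefore converges almost surely to a point of $\mathcal H\times\{0\}$.

The measure $m^{(n)}$ is the sum of the evolutions, under this chain, of $m^{(1)}$ and of the measures $e^{(k)}S^{(k)}$ for $k<n$. Each evolution converges weakly, and $\sum_k\|e^{(k)}\|_{\rm TV}\le\varepsilon$. Hence $m^{(n)}$ converges weakly to a measure on $\mathcal H\times\{0\}$, which we call $\mu$. It has total mass $1$ and total variation at most $1+\varepsilon$.

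*The balls.* Fix $k$, a finitely supported $c\in\mathcal H$, and $\lambda\ge7/8$. Take $x=-\lambda c$ in (7) and let $n\to\infty$. Uniform convergence of the shapes, bounded total variation and weak convergence give
$$\int\sigma_k\big(\psi(\lambda(y-c))\big)\,d\mu(y)=0 .$$
Dominated convergence extends this to all $c\in\mathcal H$. Letting $k\to\infty$ shows that $\mu$ vanishes on all open balls of radius at most $8/7$. Every closed ball of radius at most $1$ is a decreasing intersection of such balls. ∎

## 4. Consequences for learning

Throughout this section, distances are measured in the norm of Theorem 2.

### 4.1. Two-sample testing

**Theorem 3.** *There are mutually singular probability measures $P$ and $Q$ on $\mathcal H$ that agree on every ball of radius at most $1$.*

**Proof.** Subtract from $\mu$ its translate by a nonzero vector. The difference has total mass zero and vanishes on these balls. It is nonzero, since otherwise $|\mu|$ would give equal mass to infinitely many slabs that partition $\mathcal H$. Its positive and negative parts have equal mass, and normalizing them gives $P$ and $Q$. ∎

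Thus any population discrepancy that compares the probabilities of small balls is zero for $P$ and $Q$, however the reference points are chosen. Yet a single observation suffices to tell the two distributions apart.

### 4.2. Radial basis function networks

Let $Y$ be a uniform random sign. Draw $X$ from $P$ if $Y=1$, and from $Q$ otherwise. Since $P$ and $Q$ are mutually singular, $Y$ is almost surely a function of $X$, and the Bayes error is zero.

**Theorem 4.** *For every local network $F$, every bias $b\in\mathbb R$ and every convex loss $\mathcal L:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\mathcal L\big(Y(F(X)+b)\big)\ge\mathcal L(0).$$
*In particular, $\mathbb E\,(F(X)+b-Y)^2\ge1$.*

**Proof.** We have $\mathbb E[Y(F(X)+b)]=\tfrac12\int F\,d(P-Q)=0$. The claim follows from Jensen's inequality. ∎

This is a bound on approximation error. It holds for any number of units and any choice of centers and local activations, so more data cannot remove it.

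### 4.3. Local averaging

Take an independent training sample $(X_i,Y_i)_{i\le n}$ from the same distribution, and fix a query $x$. Let $d_i=\|X_i-x\|_*$ if this is at most $1$, and $d_i=\infty$ otherwise. By Theorem 3, the labels are independent uniform signs conditionally on $(d_i)_{i\le n}$.

For any local activation $\phi$, the vote $\sum_iY_i\,\phi(\|X_i-x\|_*)$ is therefore symmetric about zero. With ties broken by a fair coin, the resulting kernel classifier has expected error exactly $1/2$ at every sample size.

## 5. Conclusions

We have shown that small balls need not determine a measure on a separable Banach space, which answers the small ball problem in the negative. The large balls in the theorem of Preiss and Tišer cannot be dispensed with, and Christensen's theorem can be destroyed by an arbitrarily small change of the Hilbert norm. Accordingly, local RBF networks can lose universality under such a change, while Gaussian RBF networks retain it.

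Our result has two limitations. The norm is specially constructed, so we make no claim about classical norms. Also, the construction does not provide a compactly supported measure. It rules out approximation in $L^q(P)$, but does not decide uniform approximation on compact sets.

## 6. Broader Impact

This work is theoretical. It shows that guarantees for local distance-based methods on function spaces have to be checked for the norm actually used, even when that norm is very close to a Hilbert norm.
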